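# Consistent Extension of Partially Directed Acyclic Graphs in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery usually returns a partially directed acyclic graph (PDAG). Many later steps need a consistent extension of it, that is, an orientation of the remaining edges with no directed cycle and no new v-structure. Dor and Tarsi conjectured in 1992 that an extension can be found in linear time. The best known algorithms take cubic time in the worst case, and they have been regarded as optimal because deciding whether an extension exists is as hard as detecting a triangle. We show that this obstacle concerns only the decision. For every extendable PDAG with $n$ nodes and $m$ edges, an extension can be constructed in $O(n+m)$ time. Our algorithm rests on the fact that a single directed edge orients a whole cut of the graph. It follows that the orientation phase of the PC algorithm takes linear time. We also show that deciding extendability is equivalent to triangle detection, and that closing a PDAG under the Meek rules is equivalent to Boolean matrix multiplication.

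## 1. Introduction

Data rarely determine a causal directed acyclic graph (DAG) completely. Observations reveal its skeleton and v-structures, and experiments or experts reveal some further directions. The result is a PDAG, on which two tasks recur. The first is to find a consistent extension, which is one DAG that agrees with everything known. The second is to find the maximal orientation, which directs every edge on which all such DAGs agree. We review them in turn.

For the extension problem, Verma and Pearl (1992) gave an $O(n^4m)$ algorithm. Dor and Tarsi (1992) improved this to $O(n^4)$ and conjectured that linear time is possible. Wienöbst et al. (2021) obtained $O(n^3)$, and $O(dm)$ for skeletons of degeneracy $d$. They also reduced triangle detection to the problem, and presented this as a conditional refutation of the conjecture. Luttermann et al. (2023) gave a simpler cubic algorithm. Linear time has been reached for special inputs, such as graphs already closed under the Meek rules (Wienöbst et al., 2021) and graphs produced by one step of greedy equivalence search (Schauer and Wienöbst, 2024).

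For maximal orientation, Meek (1995) proved that four local rules suffice. Chickering (1995) showed how to pass from one DAG to its essential graph in linear time, so extension is the bottleneck when there is no background knowledge. For general PDAGs, the best bounds are again $O(n^3)$ and $O(dm)$ (Wienöbst et al., 2021). The update after a single-node intervention takes linear time (Wienöbst et al., 2023).

The triangle reduction applies to algorithms that must reject inputs having no extension. It leaves open the cost of finding an extension that exists. One always exists when the PDAG consists of the skeleton, the v-structures and some further edges of a true DAG. We settle this question.

Our starting point is the work of Safaeian et al. (2022) on chordal chain components. They showed that the consequences of Meek rules 1 and 4 can be computed from one directed edge at a time, and that rule 2 can be applied separately. One step of their recursion (their Proposition 18 and Algorithm 1) starts from $a\to b$ and directs edges into the neighbors of $b$ that are not adjacent to $a$. We use this step in arbitrary PDAGs as a *cut*. Every edge crossing the cut has a known direction, and the side of a node can be tested in constant time. A search can therefore divide the graph whenever it meets a conflict, without discarding its earlier work.

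The paper makes three contributions:

- We construct a consistent extension of any extendable PDAG in $O(n+m)$ time, and hence recover the essential graph within the same bound (Theorem 9 and Corollary 10).
- We decide extendability with one triangle test and $O(n^2)$ further work, which matches the known reduction in the other direction (Theorem 11).
- We compute the maximal orientation with one Boolean matrix product, one transitive closure and $O(n^2)$ further work. The problem is at least as hard as a Boolean product (Theorem 12).

A similar gap between construction and verification is known for transitive orientations (McConnell and Spinrad, 1999). Our search is a depth-first variant of maximum cardinality search (Tarjan and Yannakakis, 1984).

Section 2 fixes the terminology. Section 3 develops the cuts and the extension algorithm, Section 4 gives the applications, and Section 5 concludes. All proofs appear in the appendices.

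## 2. Background and Terminology

Let $G=(V,E)$ be a PDAG with $n$ nodes and $m$ edges. We call its directed edges *arcs*, and call $a$ a *parent* of $b$ if $a\to b$ is an arc. We write $u-v$ for an undirected edge and $u\sim v$ for adjacency of any kind. The set of neighbors of $v$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$. Cliques, components, degrees and chordless paths refer to the skeleton. A *v-structure* is a pair of arcs $a\to c\leftarrow b$ with $a\not\sim b$.

A *consistent extension* of $G$ is a DAG that contains the arcs of $G$ and has the same skeleton and v-structures. If one exists, $G$ is *extendable*. An edge is then *forced*, written $u\Rightarrow v$, if every consistent extension contains $u\to v$. The *maximal orientation* directs exactly the forced edges. It equals the closure of $G$ under the Meek rules (Meek, 1995).

Two elementary facts hold for extendable $G$.

- **(F1)** Every chordless cycle of length at least four contains a v-structure of $G$. Indeed, any extension has a sink on that cycle.
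- **(F2)** Suppose $u-v$ and $a\Rightarrow u$, where $a\ne v$. If $a\not\sim v$, then $u\Rightarrow v$. If $v\Rightarrow a$, then $v\Rightarrow u$.

An ordering of a set $B\subseteq V$ is *perfect* if all arcs inside $B$ point forward and the earlier neighbors in $B$ of each node form a clique.

We work on a word RAM with constant-time access to the edge between two given nodes. This access can be prepared from adjacency lists in deterministic $O(n+m)$ time using an uninitialized $n\times n$ table (Aho et al., 1974). Alternatively, hashing gives it in linear space and expected linear time (Fredman et al., 1984). We fix $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ time. One may take $\omega<2.38$.

## 3. Fast Construction of Consistent Extensions

Throughout this section, $G$ is extendable. We first define the cuts, then use them to divide $G$ into chordal blocks, and finally orient the blocks.

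### 3.1 Meek Cuts

**Definition 1 (Meek cuts).** For an arc $a\to b$, let
$$S(a,b)=\{z\in N(b)\setminus N[a] : z\to b\text{ is not an arc}\}.$$
For distinct nonadjacent nodes $a$ and $b$, let
$$T(a,b)=\{z : a\to z\text{ and }b\to z\text{ are arcs}\}.$$

The first set comes from the recursion of Safaeian et al. (2022). The second handles v-structures, which do not occur inside a chain component.

**Lemma 2 (Orientation across a cut).** *Let $z-w$ be undirected, with $z$ inside a Meek cut and $w$ outside it.*

1. *For $S(a,b)$, we have $w\Rightarrow z$ if $w\in N[b]$, and $z\Rightarrow w$ otherwise.*
2. *For $T(a,b)$, we have $w\Rightarrow z$ if $w\sim a$ and $w\sim b$, and $z\Rightarrow w$ otherwise.*

Our aim is to apply cuts until no part contains a v-structure.

**Definition 3 (Block decomposition).** A block decomposition is a partition of $V$ such that no block contains a v-structure and all edges between blocks are forced, together with the directions of those edges.

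By (F1), every block has a chordal skeleton.

### 3.2 Computing a Block Decomposition

Algorithm 1 works in a set $Y$, called the current *region*, and grows a list $W$ that is a perfect ordering of its nodes. We write
$$U=Y\setminus W,\qquad K(w)=N(w)\cap W.$$

If the next candidate $y$ cannot be appended, the obstruction provides a Meek cut. The algorithm then finishes a component inside that cut and deletes it. For an $S$-cut, this component contains a clique of nodes that are already listed. We keep $W$ in that case, because listing the same clique repeatedly would be too expensive.

In the pseudocode, $\mathrm{Comp}(v,X)$ is the component containing $v$ of the subgraph induced by $X$. The operation $\mathrm{Output}(B)$ declares $B$ a block, if it is nonempty, and deletes its nodes from all regions and lists. A call of Expand explores the neighbors of $q$ and uses $p$ as a reference node for adjacency tests. The initial call is $\mathrm{Clear}(V)$.

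**Algorithm 1: Block decomposition**

```
 1  function Clear(Y)
 2    while Y is not empty do
 3      r ← a node of Y with no parent in Y;  W ← a new list (r)
 4      Expand(Y, W, r, r);  Output(W)

 5  function Expand(Y, W, q, p)
 6    while q is not deleted and has a neighbor in U do
 7      M ← the neighbors of q in U with the largest |K(·)|
 8      y ← a node of M that has no parent in U or has a parent a ∈ U \ M
 9      if some x ∈ K(y) is not in N[p] then
10        Clear(Comp(y, Y ∩ T(p,x)))
11      else if y has no parent in U then
12        append y to W;  Expand(Y, W, y, y)
13      else
14        x ← a node of K(y) that is not adjacent to a
15        if x → y is an arc then
16          Clear(Comp(y, Y ∩ T(a,x)))
17        else
18          Y' ← Comp(x, Y ∩ S(a,y));  Q ← W ∩ Y'
19          for each q' ∈ Q not yet deleted do Expand(Y', W, q', y)
20          Output(W ∩ Y');  Clear(Y')
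```

**Example 4.** Let $G$ consist of $v_1-v_2-v_3-v_4$ and $v_5\to v_4\leftarrow v_6$. Starting at $v_1$, the search lists $v_1,v_2,v_3$ and meets a conflict at $v_4$. The cut $S(v_5,v_4)=\{v_3\}$ becomes a block, and Lemma 2 gives $v_4\Rightarrow v_3\Rightarrow v_2$. Next, $\{v_1,v_2\}$ is output, and the other nodes become singleton blocks. The list $(v_1,v_2)$ only certifies that its block has no v-structure. The correct direction $v_2\to v_1$ is found in Section 3.3.

**Lemma 5 (Correctness).** *Algorithm 1 is well defined and terminates. Each node is placed in a list exactly once. The output sets, with the directions given by Lemma 2, form a block decomposition.*

The regions are never built explicitly. A node is tested against the current cuts only when the search reaches it.

**Lemma 6 (Running time).** *Algorithm 1 can be implemented in $O(n+m)$ time, including the orientation of all edges between blocks.*

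### 3.3 Orienting the Blocks

Given a block decomposition, let $\mathrm{Ext}(v)$ be the set of nodes $a$ outside the block of $v$ with $a\Rightarrow v$. An undirected edge $u-v$ is *free* if it lies inside a block and $\mathrm{Ext}(u)=\mathrm{Ext}(v)$.

**Lemma 7 (Combining blocks).** *All edges that are not free are forced, and their directions can be found in $O(n+m)$ time. Once these directions are added as arcs, each block has a perfect ordering. Directing the free edges by any choice of these orderings gives a consistent extension of $G$.*

The last step removes simplicial nodes while maintaining a clique tree. This technique goes back to Chandran et al. (2003), and a linear-time version appears in Berendsohn (2025). We include a short proof for completeness.

**Lemma 8 (Perfect orderings).** *If a PDAG has a perfect ordering, one can be found in linear time.*

Applying Lemma 8 to each block gives the main result.

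**Theorem 9 (Linear-time extension).** *A consistent extension of any extendable PDAG can be computed in $O(n+m)$ time.*

The theorem makes no claim about the output on a graph that is not extendable. Section 4.2 treats such inputs.

## 4. Applications

### 4.1 Recovering Essential Graphs

The last phase of the PC algorithm (Spirtes et al., 2000) turns a skeleton and its v-structures into an essential graph. Chickering's (1995) algorithm computes the essential graph of a DAG in linear time. Running it after Theorem 9 gives the following.

**Corollary 10.** *Given the skeleton and the v-structures of a DAG, its essential graph can be computed in $O(n+m)$ time.*

### 4.2 Testing Extendability

For an arbitrary PDAG, it now suffices to construct one candidate and verify it.

**Theorem 11 (Extendability).** *Deciding extendability and detecting a triangle reduce to each other in $O(n^2)$ time, using one instance on $O(n)$ nodes. For any PDAG, one can find a consistent extension or report that none exists in time*
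$$O\big(\min\{n^\omega,\ n+m^{2\omega/(\omega+1)}\}\big).$$

The hardness direction is due to Wienöbst et al. (2021). The converse and the upper bound are new.

### 4.3 Maximal Orientation

The same cuts give the full Meek closure. Algorithm 2 maintains a partition of $V$ into classes, with all edges between classes directed. It defines $\mathrm{Ext}$ with respect to this partition. Its third step is vertex partitioning in the style of McConnell and Spinrad (1999). Its separate treatment of transitivity follows the separation of rule 2 by Safaeian et al. (2022).

**Algorithm 2: Maximal orientation**

1. Flag each ordered pair $(b,z)$ such that $b\sim z$ and $b$ has a parent $a\notin N[z]$. Start with the single class $V$.
2. For each flagged pair still inside a class, split that class by $T(a,z)$ if $z\to b$ is an arc, and by $S(a,b)$ otherwise. Direct the crossing edges by Lemma 2.
3. While some node $a$ belongs to $\mathrm{Ext}(u)$ for some but not all nodes $u$ of a class, split the class accordingly. Direct the crossing edges by (F2).
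4. Direct each remaining edge $u-v$ as $u\to v$ if $G$ has a directed path from $u$ to $v$.

**Theorem 12 (Maximal orientation).** *Algorithm 2 computes the maximal orientation of an extendable PDAG. It uses one Boolean matrix product, one transitive closure and $O(n^2)$ further time, and hence runs in $O(n^\omega)$ time. Conversely, a Boolean product of $n\times n$ matrices reduces in $O(n^2)$ time to the maximal orientation of an extendable PDAG on $3n$ nodes.*

## 5. Conclusion

We turned the single-edge form of the Meek rules into cuts and used them to construct consistent extensions in linear time. The conjecture of Dor and Tarsi thus holds for every input that has an extension. What remains in the general case is exactly a triangle test, while maximal orientation is equivalent to Boolean matrix multiplication. These results are worst-case bounds, and we have not evaluated an implementation. A comparison with the practical methods of Luttermann et al. (2023) is a natural next step.

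## Appendices

**Proof Sketch.** Appendix A proves Lemma 2. Appendix B derives Lemma 5 from Lemma 2 and (F1), and Appendix C proves Lemma 6. Appendices D and E prove Lemmas 7 and 8, which completes Theorem 9. Appendix F derives Theorem 11 from Theorem 9, and Appendix G derives Theorem 12 from Lemmas 2 and 7.

### A. Proof of Lemma 2

Fix a consistent extension $D$. An edge that is undirected in $G$ belongs to no v-structure of $D$.

Let $z\in S(a,b)$. Then $D$ contains $b\to z$, since $a\to b\leftarrow z$ would be a new v-structure. This settles the case $w=b$. If $w\notin N[b]$, then $w\to z\leftarrow b$ would be a new v-structure, so $D$ contains $z\to w$.

Now let $w\sim b$. We have $w\ne a$, because $z\not\sim a$. As $w\notin S(a,b)$, either $w\to b$ is an arc or $w\sim a$. In the first case, acyclicity gives $w\to z$. In the second, $z\to w$ would give the path $a\to b\to z\to w$, and hence the new v-structure $a\to w\leftarrow z$.

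Finally, let $z\in T(a,b)$, so that $w\notin\{a,b\}$. If $w$ is nonadjacent to $a$ or to $b$, then $w\to z$ creates a new v-structure. If $w$ is adjacent to both and $D$ contains $z\to w$, acyclicity gives $a\to w\leftarrow b$. This v-structure must belong to $G$, contradicting $w\notin T(a,b)$. ∎

### B. Proof of Lemma 5

Consider a pair $(Y,W)$ with $U=Y\setminus W$. A node of $W$ is *active* if it has a neighbor in $U$. It is *dominant* if it is adjacent to every later active node of $W$. A chordless path $w_0,w_1,\dots,w_k,x$ with $k\ge1$ is *bad* if:

- $w_1,\dots,w_k\in U$ and $x\in W$;
- there is no arc $w_{i+1}\to w_i$ for $0\le i<k$;
- $w_{k-1}\to w_k\leftarrow x$ is not a v-structure of $G$.

**Observation.** When a call of Expand starts an iteration or returns, every node appended to $W$ during that call is deleted or inactive. Indeed, the call in line 12 returns only when its node is deleted or inactive, and nodes appended within line 19 are deleted by the end of line 20.

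Thus the active nodes at the start of an iteration were already active when the call began. Likewise, at the start of each call in line 19, the active nodes of $(Y',W)$ were already in $W$ at line 18.

**Invariants.** We show by induction along the execution that $q\in W\cap Y$ and that the following hold at the start of each iteration.

- **(I1)** $W$ is a perfect ordering, and no arc goes from $U$ to $W$.
- **(I2)** No bad path starts at a node of $W$ that is later than its end $x$.
- **(I3)** If $x\in W\setminus Y$ is adjacent to $w\in U$, then $x\Rightarrow w$.
- **(I4)** Every active node in $N[p]$ is dominant.
- **(I5)** If $w\in U$ is adjacent to $q$ and to some $x\in W\setminus N[p]$, then $w\in T(p,x)$.

They are immediate for the call in line 4. Deleting nodes preserves (I1)–(I3), and deletion is the only net effect on $(Y,W)$ of line 10, line 16 and lines 18–20. By the observation, (I4) and (I5) need only be checked when a call begins.

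The choices in lines 3 and 8 exist because the arcs are acyclic. In line 8, any node of $M$ with no parent in $M$ qualifies. If line 10 is reached, (I5) gives $y\in T(p,x)$, so the component is defined.

Suppose from now on that line 10 is not reached. By (I4), all nodes of $K(y)$ are dominant. They are also active, so $K(y)$ is a clique.

**Claim: no bad path starts at $y$.** Suppose that $y=w_0,\dots,w_k,x$ is bad. There is a node $z\in K(y)$ with $z\not\sim w_k$. If $w_k\not\sim q$, take $z=q$. Otherwise $|K(w_k)|\le|K(y)|$ and $x\in K(w_k)\setminus K(y)$, so such a node again exists.

Let $j<k$ be the largest index with $z\sim w_j$. If $z\sim x$, then $z,w_j,\dots,w_k,x$ is a chordless cycle of length at least four. It has no v-structure at $z$ or $x$, by (I1). It has none at any $w_i$, because the original path is bad. This contradicts (F1).

Hence $z\not\sim x$. Since $z$ is dominant and $x$ is active, $z$ is later than $x$. Then $z,w_j,\dots,w_k,x$ is a bad path that contradicts (I2). This proves the claim.

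For $k=1$, the claim states:

> (∗) If $w\in U$ is a neighbor but not a parent of $y$, and $w$ is adjacent to $u\in W\setminus N(y)$, then $w\in T(y,u)$.

**Line 12.** Appending $y$ preserves (I1), because $K(y)$ is a clique and $y$ has no parent in $U$. It preserves (I2) by the claim, and (I3) because $y\in Y$. The nodes of $K(y)\cup\{y\}$ are dominant afterwards, which gives (I4) for the new call. Statement (∗) gives (I5).

**Lines 14–16.** If $a\not\sim q$, we may take $x=q$. Otherwise $a\notin M$ implies $|K(a)|<|K(y)|$, so $x$ exists. In line 16, clearly $y\in T(a,x)$.

**Lines 18–19.** By (I1), $y\to x$ is not an arc, so $x-y$ is undirected. Thus $x\in S(a,y)$ and $y\Rightarrow x$. By (I3) we have $x\in Y$, so $Y'$ is defined.

Invariants (I1) and (I2) pass to the smaller region $Y'$. The dominance of the nodes of $K(y)$ gives (I4). Every node of $Y'$ is a neighbor but not a parent of $y$, so (∗) gives (I5).

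For (I3), let $u\in W\setminus Y'$ be adjacent to $w\in Y'\setminus W$. There are three cases.

- If $u\notin Y$, the old (I3) applies.
- If $u\not\sim y$, then $u\to w$ is an arc by (∗).
- Otherwise $u\in Y$ and $u\sim y$. Here $u\notin S(a,y)$, since $u$ would otherwise lie in the component $Y'$. Then $u\Rightarrow w$ follows from Lemma 2 if the edge is undirected, and from (I1) if it is an arc.

This completes the induction.

**Each node is listed once.** It suffices to show that the components in lines 10 and 16 are disjoint from $W$. Such a component contains $y\in U$. If it meets $W$, it therefore contains an active node $z$.

In line 16, the arc $a\to z$ contradicts (I1). In line 10 with $p=q$, the node $z$ has two nonadjacent parents $p,x\in W$, which contradicts (I1). In line 10 with $p\ne q$, the current call came from line 19. By the observation, $z$ was in $W$ at the corresponding line 18. At that time $p$ was in $U$, so the arc $p\to z$ contradicts (I1).

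**Termination.** Every new region is a proper subset of the current one, since it omits $q$ in lines 10 and 16 and omits $y$ in line 18. Every iteration of Expand appends a node or deletes a nonempty region, and every iteration of Clear deletes $r$. So the algorithm terminates.

**The blocks.** By (I1), no output set $B$ contains a v-structure. By the observation and the loop condition, $B$ has no neighbor in the rest of its region, which is $Y$ in line 4 and $Y'$ in line 20.

Let $V=Y_0\supset\dots\supset Y_h$ be the regions containing $B$, where $Y_i$ was created as a component of $Y_{i-1}\cap Z_i$ for a Meek cut $Z_i$. Let $w\notin B$ be an undeleted neighbor of $z\in B$, and take the first $i$ with $w\notin Y_i$. Then $z\in Z_i$ and $w\notin Z_i$. So the edge is an arc or is directed by Lemma 2. ∎

### C. Proof of Lemma 6

**Total size of the regions.** We measure a region at its creation. Label a region created in line 18 by $y$, and one created in line 10 or 16 by $x$. The label lies outside the region and is adjacent to all of its nodes.

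Consider the chain of regions containing a node $w$. The labels of its $S$-regions are distinct, because each lies in the preceding region. The labels of its $T$-regions are also distinct, because a $T$-region is processed with new lists that lie inside it. So $w$ belongs to at most $2\deg(w)$ regions other than $V$, and
$$\sum_{Y\ne V}|Y|\le 4m. \tag{1}$$
In particular, there are $O(n+m)$ calls and iterations.

**Membership tests.** We keep the current cuts $Z_1,\dots,Z_h$ on a stack, each represented by its two defining nodes. We only test neighbors of nodes of $Y_h$. An undeleted neighbor lies in $Y_i$ exactly when it lies in $Z_1,\dots,Z_i$.

Each node stores the deepest level that it is known to belong to, and a test resumes from there. This value remains valid, because all nodes of a region are deleted before its cut is popped. Each test fails at most once, and (1) bounds the total number of successful steps. So a test takes amortized constant time.

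When a node is output, we test its undeleted neighbors outside its block. The first failed cut directs the edge, as in Appendix B.

Each region keeps a list of its known members, with new members added at the back. For $V$ this list initially contains all nodes, and otherwise it starts with the node passed to Comp. Since those regions are connected at creation, the list contains an undeleted node whenever the region is nonempty.

**The sets $K(w)$ and the parents.** We update the sets $K(w)$ and their sizes when a neighbor is listed or deleted. Lists $W$ are opened and finished in nested order, so each $w$ keeps its sets for different lists on a stack. By Lemma 5, the total cost is $O(m)$.

To find a parent of $y$ in $U$, we advance a pointer past parents outside $U$. A skipped parent is never needed again, because every later set $U$ containing $y$ is a subset of the present one. This also costs $O(m)$ in total.

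**Candidate lists.** Each call of Expand starts by building the list $L$ of neighbors of $q$ in $U$. It filters the list built by the preceding call with the same $q$, or the adjacency list if there was none. We claim that $\sum|L|=O(m)$.

The first two calls for $q$ contribute at most $2\deg(q)$. Consider call number $j\ge3$. Call $j-1$ came from line 19, with some region $Y^1$, and it is still open when call $j$ starts. Indeed, after it returns, $q$ is deleted or inactive, and it enters no further set $Q\subseteq K(y)$ before being deleted.

Call $j$ therefore takes place within a region $Y^2$ created directly from $Y^1$ during call $j-1$. We charge its list to $|Y^2|$. Only one line-19 call with region $Y^1$ is open when $Y^2$ is created, so each region is charged at most once. The claim follows from (1).

**Selecting $y$.** We place the nodes of $L$ in buckets by $|K(\cdot)|$. By the observation in Appendix B, these values do not increase from one iteration of the call to the next. Let $w$ be the front node of the highest nonempty bucket $c$. We repeat the first applicable step until step 4 is reached.

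1. If $w\notin U$, discard it.
2. If $|K(w)|<c$, move it to its correct bucket.
3. If its parent pointer gives $a\in U$ with $a\sim q$ and $|K(a)|=c$, move $a$ to the front of bucket $c$.
4. Otherwise, take $y=w$, together with the parent $a$ given by the pointer if there is one.

In step 3, the node $a$ is already in bucket $c$, because stored values are upper bounds. The nodes moved by step 3 form a prefix of the bucket in which each is an ancestor of those following it. By acyclicity, a node is moved this way at most once per placement in a bucket. The same device, applied to the member list of a region, implements line 3.

Consider two consecutive applications of step 2 to a node $w$. If they occur in the same call, a neighbor of $w$ was deleted in between. Otherwise, a call whose list $L$ contains $w$ started or ended in between. Step 2 is therefore applied $O(m+\sum|L|)=O(m)$ times.

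Creating and scanning the bucket array costs $O(|K(y)|)$ for the first $y$ selected in the call. This is covered by the next bound.

**Scanning $K(y)$.** Lines 9, 14 and 18 take $O(|K(y)|)$ steps. Here $Q$ is found by testing the members of the clique $K(y)$.

If the iteration executes line 10, 12 or 16, then $y$ is never again a candidate for the same list $W$. We charge the cost to the edges between $y$ and $W$. Each node belongs to only one list, so these charges total $O(m)$.

If the iteration executes line 18, then $K(y)\cup\{y\}$ is a clique, and
$$|K(y)|\le\min\{\deg(x),\deg(y)\}.$$
The pairs $\{x,y\}$ from all such iterations form a forest, with no pair repeated. To see this, refine a partition of $V$ by splitting off each region when it is created. The nodes of a pair lie in one part until their own iteration separates them. On a cycle of pairs, the first pair to be separated would still be joined through the others, which is impossible.

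Root the forest and charge each pair to its child endpoint, as in Chiba and Nishizeki (1985). The sum of the minima is then at most $2m$. ∎

### D. Proof of Lemma 7

Let $u-v$ lie inside a block, and suppose $a\in\mathrm{Ext}(u)\setminus\mathrm{Ext}(v)$. Edges between blocks are forced, so either $a\not\sim v$ or $v\Rightarrow a$. In both cases, (F2) determines the direction of $u-v$.

To find such a node $a$, we build a trie of the sorted lists $\mathrm{Ext}(v)$. Processing the symbols $a$ in increasing order does this in $O(n+m)$ time. The lowest common ancestor of two lists gives their first differing position, and hence an element of their symmetric difference. Such queries take constant time after linear preprocessing (Harel and Tarjan, 1984).

Let $D$ be a consistent extension. It contains all the added arcs and has no v-structure inside a block. So a topological ordering of $D$ is perfect on every block. Let $D'$ be obtained from arbitrary perfect orderings. Then $D$ and $D'$ differ only on free edges.

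In neither graph does a free edge $u\to v$ belong to a v-structure. Another parent of $v$ inside the block is adjacent to $u$ because the ordering is perfect. A parent outside the block lies in $\mathrm{Ext}(v)=\mathrm{Ext}(u)$. Hence $D'$ has the same v-structures as $D$.

Suppose $D'$ has a directed cycle. A shortest one is chordless and has no v-structure, so it is a triangle by (F1). As $D$ is acyclic, the triangle has the form $u\to v\to a\to u$ with $u-v$ free. The node $a$ lies outside the block, since each block is oriented by an ordering. Then $a\in\mathrm{Ext}(u)\setminus\mathrm{Ext}(v)$, a contradiction. ∎

### E. Proof of Lemma 8

A node is *simplicial* if its neighbors form a clique. The last node of a perfect ordering is simplicial and has no outgoing arc, and perfect orderings restrict to induced subgraphs. We may therefore remove any such node repeatedly and reverse the removal order.

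The skeleton is chordal. In linear time we compute a clique forest, whose cliques and separators have total size $O(n+m)$ (Blair and Peyton, 1993). For each node, we count its outgoing arcs and the maximal cliques containing it. It is simplicial exactly when the latter count is one. Each clique keeps its incident forest edges in lists indexed by separator size.

Removing a simplicial node $v$ changes no separator and shrinks its unique clique $C$ to some size $s\le\deg(v)$. If $s=0$, we discard $C$. Otherwise $C$ ceases to be maximal exactly when an incident separator has size $s$. In that case we contract this forest edge, decrement the clique counts of the separator's nodes, and append the lists of $C$ to those of its neighbor. All other separators are unchanged, and the cost is $O(s)$.

Contracted cliques are identified by union–find. All unions follow a forest known in advance, so this takes linear total time (Gabow and Tarjan, 1985). ∎

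### F. Proof of Theorem 11

Run the algorithm of Theorem 9. Reject if it exceeds its linear time bound, meets an undefined instruction, or fails to return an acyclic orientation $D$ containing all arcs. None of these occurs on an extendable input. Therefore $G$ is extendable if and only if $D$ has no new v-structure.

Take three copies $V_1,V_2,V_3$ of $V$, and add the following edges:

- $u_1v_2$, if $u\to v$ in $D$ and $u-v$ in $G$;
- $w_3v_2$, if $w\to v$ in $D$;
- $u_1w_3$, if $u\ne w$ and $u\not\sim w$.

This graph has a triangle exactly when $D$ has a new v-structure. This gives the reduction and the bound $O(n^\omega)$.

For the sparse bound, join $u_1$ to $w_3$ when $u\sim w$ instead. The resulting graph has $O(m)$ edges. There is no new v-structure exactly when its number of triangles equals $\sum(\mathrm{indeg}_D(v)-1)$, where the sum runs over its edges $u_1v_2$. Triangles can be counted in $O(m^{2\omega/(\omega+1)})$ time (Alon et al., 1997).

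For completeness, we give a reduction in the other direction. We may assume that the graph to be tested is tripartite, with parts $A,B,C$. Build a PDAG on these nodes and one new node $h$, containing:

- $a\to b$ for each edge between $a\in A$ and $b\in B$;
- $c-b$ for each edge between $c\in C$ and $b\in B$;
- $a\to c$ for each nonadjacent pair $a\in A$, $c\in C$;
- an acyclic tournament on $C$, and all arcs from $C$ to $h$ and from $h$ to $B$.

The only acyclic orientation directs every edge $c-b$ as $c\to b$. It creates a new v-structure exactly when the tripartite graph has a triangle. ∎

### G. Proof of Theorem 12

**Soundness.** Every direction assigned is forced, by Lemma 2, (F2) or acyclicity. Each cut in step 2 separates its flagged pair.

**Completeness.** Let $C$ be a final class. It contains no flagged pair, so every arc $a\to b$ inside $C$ satisfies
$$N[b]\cap C\subseteq N[a]. \tag{2}$$
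Hence $C$ contains no v-structure, and the classes form a block decomposition. After step 3, all undirected edges inside classes are free.

Let $u-v$ lie in $C$, and suppose $G$ has no directed path from $u$ to $v$. By Lemma 7, it suffices to find a perfect ordering of $C$ in which $v$ precedes $u$.

Let $A$ consist of $v$ and its ancestors along arcs inside $C$. Then $u\notin A$. By (2), $N[v]\cap C\subseteq N[a]$ for all $a\in A$. In particular $A\subseteq N[v]$, and so $A$ is a clique.

Run maximum cardinality search on $C$, breaking ties by a topological ordering of its arcs that begins with $A$. Since $A$ is a clique, it is visited first. For an arc $a\to b$ with both ends unvisited, (2) shows that $a$ has at least as many visited neighbors as $b$. So all arcs point forward. On a chordal graph, this search makes the earlier neighbors of every node a clique (Tarjan and Yannakakis, 1984). The ordering is therefore perfect, and $v$ precedes $u$. Thus every edge left undirected takes both directions among the consistent extensions.

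**Running time.** Step 1 is one Boolean product. Step 4 is one transitive closure, which takes $O(n^\omega)$ time (Fischer and Meyer, 1971). There are fewer than $n$ splits, so searching for the parents $a$ in step 2 costs $O(n^2)$.

Whenever a class splits into $C_1$ and $C_2$, we direct the crossing edges. For each node of either part, we then queue its set of children in the other part. Step 3 processes the queue, refining the partition by each set in time proportional to its size. When the queue is empty, $\mathrm{Ext}$ is constant on each class. A split accounts for $O(|C_1||C_2|)$ work, and each pair of nodes is separated once. The total is $O(n^2)$.

**Converse.** Given Boolean matrices $P$ and $R$, take the complete graph on nodes $x_i,y_k,z_j$. Direct $x_i\to y_k$ when $P_{ik}=1$, and $y_k\to z_j$ when $R_{kj}=1$. The consistent extensions correspond to the topological orderings of these arcs. So $x_i\Rightarrow z_j$ holds exactly when $(PR)_{ij}=1$. ∎
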